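# How many attributes does sorting need? The exact exponent for price–quality customers on random catalogues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sorting and filtering give a quick way to choose when preferences are lexicographic in the attributes a shop displays. A shop can accommodate other preferences by adding composite attributes. We determine how many it needs for customers who trade price against quality at different linear rates. The catalogue consists of $n$ independent uniform points in a square. Each customer fixes one procedure, which must find her exact optimum on every list of available goods. She may sort $k$ times and then compare at most $s$ goods that remain tied. For fixed $k$ and $s$, with high probability, the necessary and sufficient number of attributes is $n^{1+1/(ks)}$, up to powers of $\log n$. The lower bound allows arbitrary attributes and free filters. With a fixed number $d$ of qualities, $n$ attributes suffice for $n-1$ sorts, but about $n^d$ are needed for $n/\log^2 n$ sorts.

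## 1 Introduction

A customer of an online shop can often reach her favourite product with a few clicks. Oliva and Zahn (2018) characterize the preferences for which filtering, sorting and taking the first result is optimal. They show that a procedure on $N$ attributes never needs more than $3N$ operations, however many alternatives there are. For preferences outside their class they propose several remedies. The shop can offer unions of filters or composite attributes, and the customer can finish by maximizing locally among tied results.

How far do these remedies go? Take a customer buying a hard drive who will pay $\theta$ euros for each additional terabyte. If the shop offered the attribute "$\theta$ times capacity minus price", one sort would do. But customers differ in $\theta$, and between them they rank $n$ drives in about $n^2$ ways. One attribute per ranking is a lot. On the other hand, $N$ attributes can be combined into about $N^k$ sequences of $k$ sorts. Counting alone leaves open that $n^{2/k}$ attributes are enough.

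We show that they are not, and we find the right exponent. Suppose prices and qualities are independent and uniform. As in Oliva and Zahn, a procedure is fixed before the list of available goods is known and must choose optimally from every list. Let customers use $k$ sorts and compare at most $s$ tied results, with $k$ and $s$ fixed. Then, with high probability and up to logarithmic factors, the least number of attributes is

$$n^{1+1/(ks)}.$$

The lower bound holds even if the shop tailors its attributes to the catalogue, all filters are free, and only a fixed positive share of customers is to be served.

Two things follow. First, a bounded effort for these customers requires more attributes than there are goods. Second, sorting and local maximization reinforce each other, since the exponent depends on the product $ks$. Five sorts need about $n^{6/5}$ attributes, and so does one sort followed by four comparisons. Three sorts followed by two comparisons need only about $n^{10/9}$.

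We also consider long procedures and goods with $d$ qualities. Here $n$ attributes allow everyone to choose in $n-1$ sorts, which is no quicker than inspecting the whole catalogue. Saving a factor $\log^2 n$ already takes $n^d$ attributes, up to logarithmic factors.

**Related literature.** The model, its normal form and local maximization are due to Oliva and Zahn (2018). They close by asking which operations are needed to express preferences of a given structure effectively. They give no lower bounds. Mandler, Manzini and Mariotti (2012) and Mandler (2015) show that short sequences of criteria can implement rational choice. Their criteria belong to one agent, whereas ours must be shared by a population.

A second strand counts linear rankings. Cover (1967) counts the orderings of a point set that linear functions induce, and for $k=s=1$ our question is of this kind. Cutting the space of weights at the places where two items exchange rank is standard; see Tsaparas et al. (2003).

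The closest problem we know comes from databases. Hristidis, Koudas and Papakonstantinou (2001) and Das et al. (2006) answer linear ranking queries from a stock of precomputed rankings, by scanning them until the answer is certain. They give algorithms for using and selecting such rankings, and do not combine them lexicographically. Asudeh, Zhang and Das (2016) bound the number of queries needed to impose one's own ranking on a given web interface. We know of no earlier bound, beyond counting, on the number of sort keys needed to generate all linear rankings by repeated sorting.

Our proofs borrow familiar tools. Storing prescribed values along an acyclic random graph goes back at least to the hashing scheme of Czech, Havas and Majewski (1992). The deletion method and exposure in two rounds are standard in probabilistic combinatorics. Our lower bound treats one sort at a time, in the spirit of round elimination (Miltersen et al., 1998).

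## 2 Basic Setup and Composite Attributes

A shop knows its catalogue and designs attributes for it. A customer knows the catalogue, the attributes and her own taste. She does not know which goods will be available, or in which order they will be listed.

### 2.1 Alternatives and customers

**Definition 2.1 (Catalogue and types).** The *catalogue* $X=\{x_1,\dots,x_n\}$ consists of independent uniform points in $[0,1]^d\times[0,1]$. A point $x$ has qualities $q(x)$ and price $p(x)$. A customer of *type* $\theta\in[0,1]^d$ has utility
$$u_\theta(x)=\theta\cdot q(x)-p(x).$$
We disregard the null set of types that are indifferent between two alternatives.

Until Section 5 we take $d=1$. Two alternatives then exchange rank at the slope $\tau(x,y)$ of the line through them:
$$u_\theta(x)-u_\theta(y)=(\theta-\tau(x,y))\,(q(x)-q(y)).\tag{1}$$

### 2.2 Procedures

An *attribute* is any map $a\colon X\to\mathbb R$. A *procedure* over a set $\mathcal A$ of attributes is a composition of filters and stable sorts. We allow filters to retain any fixed subset of $X$, which covers unions of filters.

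By the normal form theorem of Oliva and Zahn, a procedure first filters and then orders the list lexicographically by *keys* $a_1,\dots,a_k$, using no attribute twice. Each key is an attribute or its negative. Larger values come first, and $a_1$ has the highest priority. Alternatives are *tied* if they agree on all keys. In *local maximization* the customer reads the initial run of tied results and takes the best of them.

**Definition 2.2 (Serving a type).** A procedure *serves* $\theta$ with ties of size $s$ if, on every non-empty list of distinct alternatives, the initial run has at most $s$ elements and contains the best alternative of the list for $\theta$. It serves $\theta$ *on* a region $R$ if this holds for all lists of alternatives in $R$.

We write $N_d(k,s)$ for the least size of a set $\mathcal A$ over which every type is served with at most $k$ sorts and ties of size $s$.

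For instance, $s=1$ means that the customer simply takes the first result.

A key *separates* a pair if it gives the two alternatives different values. It *reverses* the pair for $\theta$ if it gives the strictly larger value to the alternative that $\theta$ likes less.

**Lemma 2.3.** *A procedure serves $\theta$ on $R$ with ties of size $s$ if and only if the following hold among the alternatives in $R$:*

1. *none is filtered out;*
2. *no $s+1$ are tied;*
3. *no pair is reversed by the first key that separates it.*

**Proof.** For necessity use, in turn, lists of one element, lists of tied elements, and lists of two elements. Conversely, (1) and (3) put the best alternative in the initial run, and (2) bounds the length of the run. □

A customer who refuses some goods outright does have a use for filters. For this reason we prove the lower bound for service on an arbitrary fixed square. For instance, customers with $\theta\ge1/2$ who discard all goods of negative utility must still be served on $[3/4,1]\times[0,1/4]$.

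### 2.3 Typical catalogues

Put $\ell=\lceil\ln n\rceil$. Throughout, $n$ is large, and "w.h.p." means with probability tending to one. Constants may depend on the parameters declared fixed.

For a sum $S$ of independent indicators with mean $\mu$ we use the Chernoff bounds
$$\Pr(S\le\mu/2)\le e^{-\mu/8},\qquad \Pr(S\ge2\mu+z)\le e^{-z}.\tag{2}$$
The first also holds when $S$ counts the bins that receive at least $s$ independently thrown balls, by negative association (Dubhashi and Ranjan, 1998). The second follows from $\mathbb E e^S\le e^{(e-1)\mu}$. It therefore also holds for $n$ indicators that each have conditional probability at most $\mu/n$ given the earlier ones.

**Lemma 2.4.** *Fix $d$. W.h.p., for every $m\le n$ and every intersection $Q$ of the unit cube with at most four half-spaces,*
$$\tfrac12m\operatorname{vol}Q-O(\ell)\le|\{i\le m:x_i\in Q\}|\le2m\operatorname{vol}Q+O(\ell).$$

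**Proof.** By rounding coefficients, $Q$ lies between two members of a fixed family of $n^{O(1)}$ sets, whose volumes differ by at most $1/n$. Apply (2) and a union bound. □

## 3 Sharing Attributes among Customers

We begin with the construction. The first sort is correct for an interval of types and leaves tied the alternatives about which they disagree. Each further sort narrows the interval. The saving arises because a later key matters only within the existing ties, so customers with very different tastes can share it.

### 3.1 Intervals of types

For an open interval $I$, let $G_I$ be the graph on $X$ whose edges are the pairs with $\tau(x,y)\in I$. Suppose $I$ has length $\rho$ and midpoint $\alpha$. By (1), an edge requires
$$|u_\alpha(x)-u_\alpha(y)|\le\rho/2.\tag{3}$$
Given $x$, this confines $y$ to a strip of area at most $\rho$. Hence a given forest with $e$ edges, each assigned an interval of length $\rho$, is present with probability at most $\rho^e$.

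**Lemma 3.1.** *There is an attribute $f_I$ whose level sets are the components of $G_I$, and which reverses no pair for any type in $I$.*

**Proof.** Let $xy$ be an edge, and suppose $\theta\in I$ ranks $z$ between $x$ and $y$. As the type moves from $\theta$ to $\tau(x,y)$, the utility of $z$ must meet that of $x$ or $y$. So $z$ belongs to their component. Each component is therefore consecutive in the ranking of $\theta$. Alternatives in different components never exchange rank within $I$. Let $f_I$ number the components from worst to best. □

**Definition 3.2 (Compatible intervals).** A family of disjoint open intervals is *compatible* if every cycle in the union of their graphs lies in a single $G_I$.

**Lemma 3.3.** *Given a compatible family and a function $w_I\colon X\to\mathbb R$ for each member $I$, there is one attribute $a$ such that, for every $I$, the function $a-w_I$ is constant on each component of $G_I$.*

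**Proof.** On each edge $xy$ of $G_I$ prescribe $a(x)-a(y)=w_I(x)-w_I(y)$. The graphs share no edges. The prescribed differences sum to zero around every cycle, since a cycle lies in one $G_I$. So the equations have a solution. □

**Lemma 3.4.** *Split $[0,1]$ into $H$ equal intervals, where $20n\le H\le n^3$. W.h.p. these can be partitioned into $O(n\ell^2)$ compatible families.*

**Proof.** Put $\rho=1/H$ and $t=\lfloor H/(4n)\rfloor\ge H/(5n)$. Let $\mathcal G$ be a uniformly random family of $t$ of the intervals. Call a cycle in the union of their graphs *mixed* if it uses at least two intervals.

A mixed cycle of length $e$ has a vertex whose two edges come from different intervals, say with midpoints $\alpha$ and $\alpha'$. The other $e-2$ edges form a path, which is present with probability at most $\rho^{e-2}$. By (3), the remaining vertex must lie in the intersection of two strips, which has area at most $\rho^2/|\alpha-\alpha'|$.

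The average of $1/|\alpha-\alpha'|$ over distinct midpoints is $O(\ell)$. So the expected number of mixed cycles, over both $X$ and $\mathcal G$, is at most
$$O(\ell)\sum_{e\ge3}(nt\rho)^e=O(\ell).$$
By Markov's inequality, w.h.p. the catalogue is such that the expectation over $\mathcal G$ alone is at most $\ell^2$. Fix such a catalogue.

Suppose $M\ge10n\ell^2$ intervals are still unassigned. Keep the unassigned members of $\mathcal G$, and delete one interval from each mixed cycle. What remains is compatible, and its expected size is at least $M/(5n)-\ell^2\ge M/(10n)$. So we can remove a compatible family of that size.

After $O(n\ell)$ rounds fewer than $10n\ell^2$ intervals remain. Each of these forms a family of its own. □

### 3.2 More sorting means fewer attributes

We stop narrowing the intervals once nearly all components are small enough for local maximization.

**Lemma 3.5.** *Fix $s$, and split $[0,1]$ into $O(n^2)$ equal intervals of length $\rho\le n^{-1-1/s}$. W.h.p., for each such interval $I$, only $O(\ell)$ edges of $G_I$ lie in components with more than $s$ vertices.*

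**Proof.** For fixed $v$, the expected number of trees on $v$ vertices in $G_I$ is
$$O(n^v\rho^{v-1})=O(n^{1-(v-1)/s}).$$
Taking $v=4s+1$ shows that w.h.p. no $G_I$ has a component with more than $4s$ vertices.

For $v=s+1$ the expectation is at most a constant $C$. Vertex-disjoint trees occur independently, so $G_I$ contains $\ell$ disjoint such trees with probability at most $C^\ell/\ell!=n^{-\omega(1)}$. Thus w.h.p. every $G_I$ has fewer than $\ell$ large components, each of bounded size. □

**Theorem 3.6 (Upper bound).** *For fixed $k,s\ge1$, w.h.p. $N_1(k,s)=O(n^{1+1/(ks)}\ell^3)$.*

**Proof.** Let $b=\lceil n^{1/(ks)}\rceil$. At level $j=1,\dots,k$, split $[0,1]$ into $nb^j$ equal open intervals. At level $k$, cut each interval further at the values $\tau$ of the $O(\ell)$ edges in Lemma 3.5, and use the open pieces instead. Every graph at level $k$ now has components of size at most $s$. There are $O(nb\ell)$ intervals at level 1. Each interval at a level $j<k$ contains $O(b\ell)$ intervals of level $j+1$, its *children*.

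The shop offers $f_I$ for every interval $I$ of level 1. For $j=2,\dots,k$, it partitions the intervals of level $j-1$ into $O(n\ell^2)$ compatible families. For each family and each index $i$, it offers the attribute of Lemma 3.3 with $w_I=f_J$, where $J$ is the $i$th child of $I$. If there is no such child, take $w_I=0$. This makes $O(nb\ell^3)$ attributes in all.

Consider a type lying in $I_1\supset\dots\supset I_k$. Her first key is $f_{I_1}$. Her $j$th key is the attribute that agrees with $f_{I_j}$, up to a constant, on each component of $G_{I_{j-1}}$. By induction, her first $j$ keys order and tie the alternatives exactly as $f_{I_j}$ does. By Lemmas 2.3 and 3.1 she is served. A type at an endpoint uses the procedure of a nearby type with the same ranking. □

## 4 Limits to Sharing

Could cleverer attributes do better? They need not come from intervals, and a key may be wrong about any pair that an earlier key has settled. We show that none of this changes the exponent.

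We follow the pairs about which a customer is nearly indifferent, at finer and finer scales. Some key of hers must make few mistakes at one scale while separating many pairs at the next. The main work is to show that no single key can do this for many customers.

### 4.1 Close pairs

Fix $k$, $s$ and an axis-parallel square $R$ inside the unit square. Move the origin to the centre of $R$, which leaves utility differences unchanged. Let $\sigma_0$ be half the side of $R$. For $0\le j\le k$ put
$$\sigma_j=40^{-j}\sigma_0,\qquad R_j=[-\sigma_j,\sigma_j]^2,\qquad n_j=\lfloor n/\ell^{3j}\rfloor,\qquad X_j=\{x_i\in R_j:i\le n_j\},$$
$$\lambda=\big(\ell^{15k+5}n^{-1/s}\big)^{1/k},\qquad r_j=\lambda^j/n,\qquad L_j=\ell^{9j}.$$

**Definition 4.1 (Close pair).** A pair $x,y\in X_j$ is *$j$-close* for $\theta$ if $|\tau(x,y)-\theta|\le r_j$.

Since $\lambda\to0$, every $(j+1)$-close pair is $j$-close. Even at the finest scale there is much to separate.

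**Lemma 4.2.** *W.h.p., for every $\theta$ there are more than $L_k$ disjoint sets of $s+1$ alternatives, each connected by $k$-close pairs.*

**Proof.** Write $\sigma=\sigma_k$ and $r=r_k$. Choose $O(1/r)$ values $\alpha\in[0,1]$ so that every type is within $r/2$ of one of them, and fix one such $\alpha$.

Expose the $x_i$ with $i\le n_k/2$. By Lemma 2.4, $\Omega(n_k)$ of them have $|q|,|p|\le\sigma/8$. For each such $x$ let
$$Q_x=\{y:\ \sigma/4\le q(y)\le\sigma/2,\ \ |u_\alpha(y)-u_\alpha(x)|\le\sigma r/16\}.$$
This set lies in $R_k$ and has area $\sigma^2r/32$. By (1), its points satisfy $|\tau(x,y)-\alpha|\le r/2$. Since $nr\le1$, Lemma 2.4 shows that each $Q_x$ meets $O(\ell)$ others. So $\Omega(n_k/\ell)$ of them are pairwise disjoint.

Now expose the remaining $x_i$ with $i\le n_k$. Each of the disjoint sets receives at least $s$ of them with probability $\Omega((n_kr)^s)=\Omega(\ell^{12k+5}/n)$. The expected number of sets that do so is $\Omega(\ell^{9k+4})$. By (2), the number exceeds $L_k$ except with probability $e^{-\Omega(\ell^4)}$. Each such $Q_x$ supplies $x$ and $s$ partners. A union bound over $\alpha$ finishes the proof. □

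### 4.2 Sparsity and witnesses

Fix $j<k$, and put
$$\sigma=\sigma_{j+1},\quad m=n_{j+1},\quad L=L_j,\quad\delta=\sigma^2/20,\quad g=\delta r_j/3,\quad K=80\ell^2.$$
Let $T$ be the power of two with
$$\ell^2\le Tgm<2\ell^2.\tag{4}$$
Then $T\ge\ell^2$, $\log T=O(\ell)$ and $n^{-2}\le r_{j+1}\le g$.

Call $x_1,\dots,x_m$ *old* and $x_{m+1},\dots,x_{n_j}$ *new*. Let $\Gamma$ be the set of multiples of $g$ in $[0,1]$. For $\Theta\subseteq\Gamma$, two points $x,y$ are *$\Theta$-near* if $|u_\alpha(x)-u_\alpha(y)|\le2g$ for some $\alpha\in\Theta$. All points below lie in the translated unit square.

**Lemma 4.3 (Sparsity).** *W.h.p. the following hold for every non-empty $\Theta\subseteq\Gamma$ with $|\Theta|\le3T$.*

*(i) For every finite set $Y$ of points, at most $K(|\Theta|+|Y|)$ old alternatives are $\Theta$-near to a point of $Y$.*

*(ii) There is a set $B$ of at most $5KT$ old alternatives such that every point is $\Theta$-near to at most $4K$ old alternatives outside $B$.*

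*(iii) If $|\Theta|=T$ and $Z$ is a set of old alternatives, then $O(\ell^5|Z|+\ell^6T)$ pairs of old alternatives are $\Theta$-near and meet $Z$.*

**Proof.** (i) Round $Y$ to a lattice of mesh $g/2$, which changes each utility by at most $g$. The alternatives in question then lie in $|\Theta||Y|$ strips, each of area at most $6g$. By (4), the expected number of old alternatives in these strips is at most $36\ell^2|Y|$. By (2), the bound fails with probability at most $e^{-8\ell^2(|\Theta|+|Y|)}$. For given sizes there are $n^{O(|\Theta|+|Y|)}$ choices of $\Theta$ and the rounded points, so a union bound applies.

(ii) As long as some point is near to $4K+1$ old alternatives outside $B$, add those $4K+1$ to $B$. If this happened $T$ times, at most $T$ points would be near to more than $4KT$ alternatives. This contradicts (i).

(iii) Put $D=\ell^3$. Let $V$ be a set of old alternatives, and let $\Theta'\subseteq\Theta$ have size $2^i$. We claim that the graph of $\Theta'$-near pairs on $V$ has at most
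$$D|V|+2DK\,i\,2^i$$
edges. We use induction on $i$ and then on $|V|$. If some vertex has degree at most $D$, delete it. This settles $i=0$, where all degrees are at most $2K$ by (i).

Suppose then that all degrees exceed $D$. Such a graph has a dominating set of size at most $|V|(1+\ln(D+1))/(D+1)$ (Alon and Spencer, 2016, Theorem 1.2.2). This is at most $|V|/(2K)$. Applying (i) to the dominating set gives $|V|\le K2^i+|V|/2$, so $|V|\le2K2^i$. Split $\Theta'$ into halves. By induction the number of edges is at most
$$2D|V|+2DK(i-1)2^i\le D|V|+2DK\,i\,2^i.$$
This proves the claim.

Now let $V$ consist of the old alternatives that are $\Theta$-near to a member of $Z$. It contains every pair to be counted, and $|V|\le K(T+|Z|)$ by (i). The claim with $\Theta'=\Theta$ gives the bound. □

Next we show how a key is forced into mistakes. Suppose it puts $x$ above $x'$. If one customer prefers $y$ to $x$, and another prefers $x'$ to $y$, then the key is wrong for one of them wherever it places $y$. The new alternatives will supply many such $y$.

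Condition on old alternatives that satisfy Lemmas 2.4 and 4.3. For each $\Theta\subseteq\Gamma$ of size $3T$, we make the following choices without looking at the new alternatives.

* Take $B$ as in Lemma 4.3(ii). Let $\Theta^-,\Theta^0,\Theta^+$ be the lower, middle and upper thirds of $\Theta$, and pick $\alpha_0\in\Theta^0$.
* The gaps between $\Theta^-$ and $\Theta^+$ lie in $[Tg,1]$. By pigeonhole, choose $\varphi\in[Tg,1]$ and a set $\mathcal P\subseteq\Theta^-\times\Theta^+$ of $\Omega(T^2/\ell)$ pairs $(\alpha,\alpha')$ with $\varphi\le\alpha'-\alpha<2\varphi$.
* Put $\beta=6\sigma\varphi$. For each integer $i$ such that $[i\beta,(i+2)\beta)$ meets $[-2\sigma,2\sigma]$, let *band* $i$ consist of the old alternatives with $|q|\le\sigma$ and $u_{\alpha_0}\in[i\beta,(i+2)\beta)$.

A band is cut out by a parallelogram of area $24\sigma^2\varphi$. On it $|u_{\alpha_0}|\le14\sigma$, and hence $|p|\le15\sigma$. So the parallelogram lies in $R_j$ and the band lies in $X_j$. Since $\varphi m\ge\ell^2$, Lemma 2.4 gives each band at least $10\sigma^2\varphi m$ elements.

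A band is *lost* if more than half of it lies in $B$. Otherwise its part outside $B$ is a *core*, which has at least $5\sigma^2\varphi m$ elements. Cores whose indices have the same parity are disjoint. A *minority set*, for a given parity, is a subset of the union of those cores that contains at most half of each.

**Definition 4.4 (Witness).** Let $x,x'$ lie in one core. A point $y\in R_j$ is a *witness* for the ordered pair $(x,x')$ if $q(y)$ differs from both $q(x)$ and $q(x')$ by at least $\delta$, and for some $(\alpha,\alpha')\in\mathcal P$,
$$g<u_\alpha(y)-u_\alpha(x)<2g,\qquad g<u_{\alpha'}(x')-u_{\alpha'}(y)<2g.\tag{5}$$

**Lemma 4.5 (Many witnesses).** *W.h.p. the following holds for every $\Theta$ of size $3T$, each parity, and every minority set $Z$ with $|Z|\ge T$. At least $|Z|$ new alternatives are witnesses for pairs $(x,x')$ that lie in a core of this parity and have $x\in Z$, $x'\notin Z$. The same holds with $x\notin Z$, $x'\in Z$.*

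**Proof.** Call $(x,x',\alpha,\alpha')$ *admissible* if $(x,x')$ is a pair of the required kind, $(\alpha,\alpha')\in\mathcal P$, and
$$|u_\alpha(x')-u_\alpha(x)|\ge3\delta\varphi,\qquad|u_{\alpha'}(x')-u_{\alpha'}(x)|\ge3\delta\varphi.\tag{6}$$
Fix $(\alpha,\alpha')$ and the member of the pair that lies in $Z$. Condition (6) excludes the partners in two strips of total area at most $12\delta\varphi$. By Lemma 2.4 there are at most $25\delta\varphi m$ of these, which is at most a quarter of the core. At least half of the core lies outside $Z$. So there are $\Omega(|Z|\varphi mT^2/\ell)$ admissible quadruples.

For each of them, (5) defines a parallelogram of area $g^2/(\alpha'-\alpha)>g^2/(2\varphi)$. We check that all its points $y$ are witnesses. Let $\varepsilon\in(2g,4g)$ be the sum of the two differences in (5). Then
$$(\alpha'-\alpha)(q(y)-q(x))=u_{\alpha'}(x')-u_{\alpha'}(x)-\varepsilon,$$
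$$(\alpha'-\alpha)(q(y)-q(x'))=u_{\alpha}(x')-u_{\alpha}(x)-\varepsilon.$$
As $g/\varphi\le1/T\to0$, condition (6) makes both quality differences at least $\delta$ in absolute value.

Since $x$ and $x'$ share a band, $|u_{\alpha'}(x')-u_{\alpha'}(x)|\le2\beta+2\sigma(\alpha'-\alpha)$. The first identity then gives $|q(y)-q(x)|\le15\sigma$. Hence $|q(y)|\le16\sigma$, and by (5), $|p(y)|\le|p(x)|+15\sigma+2g\le31\sigma$. So $y\in R_j$.

These parallelograms overlap little. Given $y$, Lemma 4.3(ii) leaves at most $4K$ choices for each of $x$ and $x'$. Moving $\alpha$ by one grid step changes $u_\alpha(y)-u_\alpha(x)$ by at least $\delta g$. So there are at most $1+1/\delta$ choices of $\alpha$, and likewise of $\alpha'$. Each point therefore lies in $O(\ell^4)$ parallelograms. By (4), their union has area
$$\Omega\big(|Z|\,mT^2g^2/\ell^5\big)=\Omega\big(|Z|/(m\ell)\big).$$

There are $\Omega(m\ell^3)$ new alternatives, and they are independent of this union. By (2), fewer than $|Z|$ of them fall into it with probability $e^{-\Omega(\ell^2|Z|)}$. For each size $|Z|\ge T$ there are $n^{O(|Z|)}$ choices of $\Theta$ and $Z$. A union bound completes the proof. □

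### 4.3 What one key can do

**Proposition 4.6.** *For $j<k$ and $a\colon X\to\mathbb R$, let $E_j(a)$ be the set of types for which $a$ reverses at most $L_j$ pairs that are $j$-close, and separates more than $\ell^8L_j$ pairs that are $(j+1)$-close. W.h.p., for all $a$ simultaneously, $E_j(a)$ has measure $O(\ell^{3k+2}\lambda/n)$.*

**Proof.** Write $E=E_j(a)$, and call the intervals $[\alpha,\alpha+g)$ with $\alpha\in\Gamma$ *cells*.

*Step 1: within each cell, $E$ has measure at most $2r_{j+1}$.* Let $\theta\in E$. Of the $(j+1)$-close pairs that $a$ separates, either more than $L$ have the higher quality placed first, or more than $L$ have the lower quality placed first. These pairs are $j$-close for every type in the cell of $\theta$, because $g+r_{j+1}\le r_j$.

In the first case, (1) shows that they are all reversed for every $\theta'<\theta-r_{j+1}$. No such $\theta'$ in the cell belongs to $E$. So $\theta$ is within $r_{j+1}$ of the infimum of $E$ in the cell. In the second case it is within $r_{j+1}$ of the supremum.

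*Step 2: $E$ meets fewer than $3T$ cells.* Suppose otherwise. Let $\Theta$ consist of the left endpoints of $3T$ such cells, and choose $\theta_\alpha\in E\cap[\alpha,\alpha+g)$ for each $\alpha\in\Theta$. Form the bands and cores of $\Theta$, and choose a median of $a$ on each core.

For a given parity, let $Z^+$ and $Z^-$ be the sets of alternatives strictly above and strictly below the median of their core. Both are minority sets. We apply Lemma 4.5 to $Z^+$ with $x\in Z^+$, and to $Z^-$ with $x'\in Z^-$. In both cases the pairs concerned have $a(x)>a(x')$.

Let the new alternative $y$ be a witness for such a pair. By (5), type $\theta_\alpha$ prefers $y$ to $x$, and type $\theta_{\alpha'}$ prefers $x'$ to $y$, each by less than $3g$. The quality differences are at least $\delta$, and $3g/\delta=r_j$. So by (1), the two pairs are $j$-close for the respective types. Either $a(y)<a(x)$ or $a(y)>a(x')$, so $a$ reverses one of them.

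Different witnesses give different reversed pairs, since each such pair has exactly one new member. The $2T$ types from $\Theta^-\cup\Theta^+$ have at most $2TL$ reversed $j$-close pairs in total. Lemma 4.5 therefore gives $|Z^+|,|Z^-|\le2TL$ for both parities.

Let $Z^*$ be the union of these four sets, the set $B$ and the lost bands. An alternative lies in at most two bands, so the lost bands contain at most $4|B|$ alternatives. Thus
$$|Z^*|\le8TL+25KT=O(\ell^2LT).$$
Outside $Z^*$, the key $a$ is constant on each band.

Now take $\alpha\in\Theta^0$, and a pair that is $(j+1)$-close for $\theta_\alpha$ and separated by $a$. Both $\theta_\alpha$ and $\alpha_0$ lie between the two members of any element of $\mathcal P$. So the pair has $|\tau-\alpha_0|<3\varphi$. By (1), its two values of $u_{\alpha_0}$ differ by less than $3\varphi\cdot2\sigma=\beta$. They also lie in $[-2\sigma,2\sigma]$. Hence the pair lies in a common band, and so it meets $Z^*$. It is also $\Theta^0$-near, since $|\tau-\alpha|\le2g$.

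Each of the $T$ middle types supplies more than $\ell^8L$ such pairs. A pair is supplied by at most three types, since they lie in distinct cells and within $g$ of its $\tau$. So more than $\ell^8LT/3$ pairs are $\Theta^0$-near and meet $Z^*$. Lemma 4.3(iii) allows only $O(\ell^7LT)$, a contradiction.

By the two steps and (4), the measure of $E$ is at most $6Tr_{j+1}=O(\ell^2\lambda/m)=O(\ell^{3k+2}\lambda/n)$. □

### 4.4 The number of attributes

**Theorem 4.7 (Lower bound).** *Fix $k,s\ge1$ and an axis-parallel square $R$ in the unit square. W.h.p., for every set $\mathcal A$ of attributes, the types that can be served on $R$ with at most $k$ sorts and ties of size $s$ have measure*
$$O\!\left(\frac{|\mathcal A|\,\ell^{3k+22}}{n^{1+1/(ks)}}\right).$$

**Proof.** Let $\theta$ be served with keys $a_1,\dots,a_k$. At least one key is needed, and if there are fewer than $k$ we repeat the last. Let $S_j$ be the number of $j$-close pairs separated by at least one of $a_1,\dots,a_j$.

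We have $S_0=0\le L_0$. No $s+1$ alternatives in $R$ are tied, so each set in Lemma 4.2 contains a separated $k$-close pair. Thus $S_k>L_k$. Choose $j$ with $S_j\le L_j$ and $S_{j+1}>L_{j+1}$.

By Lemma 2.3, a pair in $R$ that $a_{j+1}$ reverses is separated by an earlier key. So $a_{j+1}$ reverses at most $L_j$ pairs that are $j$-close. It also separates more than $L_{j+1}-L_j\ge\ell^8L_j$ pairs that are $(j+1)$-close. Hence $\theta\in E_j(a_{j+1})$.

There are at most $2k|\mathcal A|$ such sets. Apply Proposition 4.6, noting that $\lambda\le\ell^{20}n^{-1/(ks)}$. □

**Corollary 4.8.** *For fixed $k,s\ge1$ there are constants $c,C>0$ such that w.h.p.*
$$c\,n^{1+1/(ks)}\,\ell^{-(3k+22)}\le N_1(k,s)\le C\,n^{1+1/(ks)}\,\ell^3.$$

Suppose a customer is willing to take $t$ steps, made up of $k\ge1$ sorts and $s-1$ comparisons. The best exponent is $1+1/\lfloor(t+1)^2/4\rfloor$, attained when $k$ and $s$ are as equal as possible. At either extreme, $k=1$ or $s=1$, it is $1+1/t$.

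## 5 More Qualities and Longer Procedures

So far the number of sorts has been fixed. We now let it grow with $n$, and allow any fixed number $d$ of qualities.

There is a simple benchmark. Offer one indicator attribute for each alternative. Adding the indicator of the best member of a tie as the next key splits off that member and changes nothing else. So $N_d(n-1,1)\le n$. But $n-1$ steps is also the cost of element-by-element optimization. What does it take to be appreciably quicker?

**Theorem 5.1.** *Fix $d,s\ge1$ and $\gamma>1$. There is a constant $c>0$ such that w.h.p.:*

*(i) $N_d(k,s)\ge c\,(n/\ell)^d$ for every $k\le cn/\ell$;*

*(ii) $N_d(\lfloor n/\ell^\gamma\rfloor,s)=O((n\ell^\gamma)^d)$.*

**Proof.** (i) Centre the cube at the origin, and consider only types in $[0,1/(10d)]^d$. For these, $|\theta\cdot q|\le0.05$ and $|(\theta-\theta')\cdot q|\le0.05$. Choose $h$ to be a constant times $\ell/n$, large enough that every set in Lemma 2.4 of volume at least $h/4$ contains an alternative. Let $k\le1/(10h)$. Fix an alternative $z$ with $|p(z)|\le0.05$, so that $|u_\theta(z)|\le0.1$.

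Let $\theta$ be served. By Lemma 2.3, the alternatives that agree with $z$ on the first $j$ keys are consecutive in her ranking. Let $t_j^+$ be the smaller of $0.4$ and their highest utility. Let $t_j^-$ be the larger of $-0.4$ and their lowest utility. There are alternatives with prices below $-0.45$ and above $0.45$, so $t_0^\pm=\pm0.4$.

Some key must move one of these two numbers by at least $h$. Otherwise all alternatives with $|u_\theta|\le0.3$ would remain tied, and there are more than $s$ of them. Let $a$ be the first such key. Suppose it lowers $t^+$, to the value $t$; the other case is symmetric. Then $-0.1\le t\le0.4-h$. Before this key, all alternatives with utility in $[-0.3,t+h]$ were tied with $z$. For each of them, Lemma 2.3 gives
$$a(x)>a(z)\iff u_\theta(x)>t.\tag{7}$$

Suppose a second type $\theta'$ has the same key and the same case, with value $t'$, and that $\|\theta-\theta'\|_\infty\ge4h$. Put $\Delta(q)=(\theta-\theta')\cdot q-(t-t')$. The qualities with $|\Delta|<h$ have volume at most $1/2$. Exchanging the two types if necessary, we have $\Delta\ge h$ on a set of volume at least $1/4$.

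The points with $\Delta(q)\ge h$ and $t<u_\theta\le t+h$ have prices in $[-0.45,0.15]$. So they fill a part of the cube of volume at least $h/4$, which contains an alternative $x$. By (7) for $\theta$, we have $a(x)>a(z)$. But $-0.15\le u_{\theta'}(x)\le t'$, so (7) for $\theta'$ gives $a(x)\le a(z)$. This is a contradiction.

Each key and case thus accounts for types of volume at most $(4h)^d$. It follows that $(10d)^{-d}\le4|\mathcal A|(4h)^d$, which proves (i).

(ii) Split the types into cubes of side $\rho=1/\lceil24dn\ell^\gamma\rceil$. For a cube with centre $\alpha$, order the alternatives by $u_\alpha$ and cut at every gap larger than $d\rho$. The attribute that numbers the resulting blocks reverses no pair for any type in the cube. Offer these $\rho^{-d}$ attributes and the $n$ indicators. A customer needs one block attribute, followed by one indicator for each uncut gap.

The number of uncut gaps is at most twice the number of $x_i$ whose value of $u_\alpha$ is within $d\rho$ of that of an alternative with a smaller index. Each $x_i$ has this property with conditional probability at most $2d\rho n$. By (2), w.h.p. every cube has at most $12d\rho n^2\le n/(2\ell^\gamma)$ uncut gaps. □

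Since a procedure in normal form uses no attribute twice, part (i) also shows that $\Omega(n/\log n)$ attributes are needed however many sorts are allowed.

## 6 Conclusion

For the preferences that Oliva and Zahn characterize, a fixed set of attributes keeps the customer's effort bounded as the catalogue grows. For a population that trades price against quality, the effort can still be kept bounded on a typical catalogue, but only with about $n^{1+1/(ks)}$ attributes. Richer filters and freely designed attributes do not lower the exponent.

These results are asymptotic. They concern exact choice by procedures fixed in advance, with inspection confined to the initial run of ties. Customers who adapt their clicks to what they see, or who read beyond the ties, fall outside the model. Two questions within the model remain open: whether some catalogues need a larger exponent than random ones, and what the exponent is for a fixed number of sorts when $d\ge2$.
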